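# Half-Space Shifting beyond the Square-Root Rate for Regular Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kryazhimskii's half-space shifting feedback solves a convex program with $r$ equality constraints by replacing them, at each step, with one scalar inequality and averaging the minimizers. After $k$ steps the average costs no more than the optimum and has residual $O(k^{-1/2})$. We study how far the residual can be reduced when the inequality is an arbitrary function of the step number and the accumulated discrepancy. The sets over which one minimizes are assumed to retain all points whose residual is below a fixed positive threshold.

For each $r\ge2$ we construct a single rule with the following accuracy, up to logarithmic factors. The residual is $O(k^{-r/(2r-1)})$ for every convex program and almost every right-hand side at which the constraints raise the optimal value. It is $O(k^{-r/(2r-2)})$ for every linear program with a unique, nonzero Lagrange multiplier.

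For $r\ge3$ and a small enough threshold, the second exponent is optimal among bounds valid at all times and for all choices of the retained sets. In the same sense, no rule that ignores time improves on $k^{-1/2}$. Both limits follow from a sharp trade-off between accuracy and the number of internal states of a rule.

**Key words:** convex programming, feedback control, constraint aggregation, lower bounds.

**AMS subject classification:** 90C25, 93B52, 90C60.

## 1 Approach

### 1.1 Problem: Setting, Assumptions, Examples

Consider the program
$$\text{minimize } J(x),\qquad x\in M,\qquad Fx=b. \tag{1.1}$$
The function $J$ is convex on $\mathbf R^n$, the set $M$ is convex and compact, and $F$ has $r\ge2$ rows. We assume feasibility, write $J^0$ for the optimal value, and scale the constraints so that $|Fu-b|\le1$ on $M$. Norms are Euclidean and logarithms are binary. Introduce the convex function
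$$\varphi(v)=\min\{J(u):u\in M,\ Fu-b=v\},$$
with $\min\emptyset=+\infty$.

**Condition 1.1** There are $\lambda\ne0$, $\rho_0>0$ and $A\ge0$ such that
$$\varphi(v)\le J^0-\lambda^Tv+A|v|^2\qquad(|v|\le\rho_0). \tag{1.2}$$

A problem satisfying this condition is called *regular*. It is called *linearly regular* if one can take $A=0$.

**Convex programs with a generic right-hand side.** Fix any $J$, $M$ and $F$. The optimal value is a convex function of $b\in FM$. By Alexandrov's theorem [1, Section 6.4], it has a second-order expansion at almost every $b\in FM$. Its gradient there is nonzero if $J^0>\min_MJ$. Hence (1.1) is regular for almost every $b$ with $J^0>\min_MJ$.

**Linear programs.** Let $J$ be linear and $M$ a polytope. Suppose that the Lagrange multiplier $\lambda$ of $Fx=b$ is unique and nonzero. The polyhedral function $\varphi$ then has the single subgradient $-\lambda$ at zero. It is therefore differentiable there [2, Theorem 25.1], and so affine near zero. The problem is linearly regular.

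### 1.2 Outline of the Method

Kryazhimskii [3] proposed to solve (1.1) by steering the system
$$\dot x(t)=u(t)\in M,\qquad x(0)=0$$
so that $x(t)/t$ approaches a solution. His half-space shifting feedback derives from extremal shifting [4]. It minimizes $J$ under one linear combination of the constraints, with the current discrepancy as the vector of weights. This grew into the constraint aggregation principle [5]. Its square-root estimate is the same as in Blackwell's approachability theorem [6].

The motivation given in [3] is the great freedom one has in choosing a feedback. We determine how much accuracy that freedom provides. For linearly regular problems with $r\ge3$, the best worst-case order of the residual is as follows (Corollary 3.1).

| The weights may depend on | Best order after $k$ steps |
|---|---|
| the discrepancy | $k^{-1/2}$, attained in [3] |
| the discrepancy and time | $k^{-r/(2r-2)}$, up to logarithms |

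The rule attaining the second order also breaks the square-root rate on every regular problem (Theorem 2.1). Theorems 3.1 and 4.1 give the exact order for rules with any finite number of internal states.

Faster methods are known outside this class of feedbacks. Lagrangian methods with delayed averaging benefit from growth conditions on the dual function [7], and a stored matrix yields bounded regret in the related cutting-plane game [8]. Earlier lower bounds for decomposition methods [9] and for methods with limited memory [10, 11] rely on high dimension. Here the dimension is fixed, and the rule reads a real vector exactly.

We borrow three ideas. Weights given by the gradient of a potential are standard in approachability [12]. Moving a parameter along a dense curve until an error stops growing is familiar from adaptive control [13]. Section 4 uses geometric reduction of the step, as in [14].

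The results concern orders of growth, and the constants are large. They do not cover the Lagrangian ($\alpha$-shifting) feedback of [3]. We do not know whether our exponent for general regular problems is optimal.

### 1.3 Feedbacks

Fix a time step $\delta>0$, and let the control be $u_k$ on $[k\delta,(k+1)\delta[$. Put
$$v_k=Fu_k-b,\qquad e_k=\frac{Fx(k\delta)-k\delta b}{\delta}.$$
Then $e_0=0$ and $e_{k+1}=e_k+v_k$. We call $e_k$ the *discrepancy*. At $t=k\delta$, the residual $F(x(t)/t)-b$ equals $e_k/k$.

Fix $\rho\in\,]0,1]$. Given a vector of weights $p_k\in\mathbf R^r$, the control is
$$u_k\in\operatorname{argmin}\{J(u):u\in Q_k,\ p_k^T(Fu-b)\le0\}, \tag{1.3}$$
where $Q_k$ is any closed convex set with
$$\{u\in M:|Fu-b|\le\rho\}\subset Q_k\subset M. \tag{1.4}$$
For instance, one may take $Q_k=M$. The auxiliary sets of [3] correspond to $\rho=0$.

A *positional rule* is an arbitrary function $P$ that sets $p_k=P(k,e_k)$. It is *stationary* if it does not depend on $k$. The rule of [3] is $P(k,e)=e$. A *trajectory* is a sequence $(e_k)$ generated by (1.3), for any choice of the sets $Q_k$ and of the minimizers.

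Every solution of (1.1) is feasible in (1.3). Thus $J(u_k)\le J^0$, and
$$J(x(t)/t)\le J^0\qquad(t>0)$$
under every rule. Only the discrepancy needs to be estimated. For $p_k=e_k$ we have $|e_{k+1}|^2\le|e_k|^2+1$, whence $|e_k|\le\sqrt k$.

For a unit vector $\theta$, write
$$z^\perp=z-(\theta^Tz)\theta,\qquad \omega_\theta(p)=\operatorname{dist}(\theta,\mathbf R_+p).$$
Note that $\omega_\theta(p)\ge|p^\perp|/|p|$ for $p\ne0$.

**Lemma 1.1** *Let (1.1) be regular and $\theta=\lambda/|\lambda|$. There is $\mu\in\,]0,1]$ such that, for any weights,*
$$\theta^Tv_k\ge\mu\,\omega_\theta(p_k)^q\qquad(k\ge0) \tag{1.5}$$
*with $q=2$. For a linearly regular problem, (1.5) holds with $q=1$ and $\mu=\min\{\rho,\rho_0\}$.*

**Proof.** Convexity gives $(1+\tau)J^0\le\tau\varphi(v)+\varphi(-\tau v)$. Applying (1.2) and letting $\tau\downarrow0$, we get $\varphi(v)\ge J^0-\lambda^Tv$ for all $v$. Hence $\lambda^Tv_k\ge J^0-J(u_k)$.

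Put $\omega=\omega_\theta(p_k)$. There is a unit vector $z$ with $p_k^Tz\le0$ and $\theta^Tz=\omega$. For $0\le\tau\le\min\{\rho,\rho_0\}$, a point attaining $\varphi(\tau z)$ is feasible in (1.3). Therefore
$$\lambda^Tv_k\ge J^0-\varphi(\tau z)\ge|\lambda|\tau\omega-A\tau^2.$$
If $A=0$, take $\tau=\min\{\rho,\rho_0\}$. In general, take $\tau=c\omega$ with a sufficiently small constant $c>0$. □

## 2 Shifting with a Clock

### 2.1 Swaying Rays

We first define a rule on one shell $R\le|e|<4R$. The shell is crossed by many rays from the origin. Near a ray, the rule damps the component of $e$ transverse to it. This flattens the level surface of a potential, so that a step tangent to the surface raises the potential very little.

The damping is useful only when some ray points almost along the unknown vector $\theta$. We therefore let the rays sway with a parameter $\sigma$, equal to the potential minus a small multiple of time. While the potential grows quickly, $\sigma$ advances and the search continues. When a ray approaches $\theta$, the advance stops.

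Fix $q\in\{1,2\}$. In this subsection $R$ exceeds a threshold depending only on $r$. Define $\ell>0$ by
$$\ell^{(3r+4)q}\,2^{(qr-2)\ell}=R^2, \tag{2.1}$$
so that $\ell\to\infty$ as $R\to\infty$. Put
$$\gamma_0=2^{-\ell},\qquad W=\ell^2(R/\gamma_0)^{1-1/q},\qquad L=\ell W,\qquad \varepsilon=\ell^2\gamma_0,$$
$$a=\frac{\ell L}{R},\qquad \eta=\frac{\gamma_0L}{\ell^2R},\qquad \kappa=\frac1{\ell^2RL}.$$
Substitution gives
$$\ell^{3r}W^2\gamma_0^{2-r}=R^2,\qquad \ell^3\le L\le R/\ell^2,\qquad a\le1/\ell, \tag{2.2}$$
$$R\,(gW/R)^q\ge\ell^2g\qquad(g\ge\gamma_0). \tag{2.3}$$

**Lemma 2.1** *There are finitely many unit vectors $\nu_j(\sigma)$, $\sigma\in\mathbf R$, with the following properties.*

*(i) $|\nu_i(\sigma)-\nu_j(\sigma)|\ge a/2$ for $i\ne j$.*

*(ii) Each $\nu_j$ is $2\kappa$-Lipschitz.*

*(iii) For every unit vector $\theta$ there are $j_*$ and $\sigma_*\in[10R^2,11R^2]$ with $|\nu_{j_*}(\sigma_*)-\theta|\le\eta$.*

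**Proof.** Take an $\eta/2$-net with $O((a/\eta)^{r-1})$ points on the sphere $|z|=2a$. Traversing a spanning tree whose edges join neighbouring net points gives a curve on the sphere through all these points, of length $O(a(a/\eta)^{r-2})$. By (2.2),
$$a(a/\eta)^{r-2}=\kappa R^2/\ell.$$
So there is a $\kappa$-Lipschitz map $\Gamma$ from $\mathbf R$ to this sphere that visits every net point during $[10R^2,11R^2]$.

Let $\{c_j\}$ be a maximal $a$-separated subset of the unit sphere, and put
$$\nu_j(\sigma)=\frac{c_j+\Gamma(\sigma)}{|c_j+\Gamma(\sigma)|}.$$
Normalization is 2-Lipschitz on $\{|z|\ge1/2\}$, which proves (ii).

The norms of $c_i+\Gamma$ and $c_j+\Gamma$ differ by at most $4a|c_i-c_j|$. Hence
$$|c_i-c_j|\le(1+2a)|\nu_i-\nu_j|+4a|c_i-c_j|,$$
which proves (i).

For (iii), choose $c_{j_*}$ within $a$ of $\theta$. The ray $\mathbf R_+\theta$ contains a point $c_{j_*}+z$ with $|z|=2a$. Choose $\sigma_*$ with $|\Gamma(\sigma_*)-z|\le\eta/2$. □

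Introduce the damping factor and its integral,
$$\gamma(\xi)=\min\{1,2^{\xi/W-\ell}\},\qquad G(\xi)=2\int_0^\xi\tau\gamma(\tau)\,d\tau.$$
Thus $\gamma(0)=\gamma_0$, and $\gamma(\xi)=1$ for $\xi\ge L$. The function $\xi^2-G(\xi)$ takes values in $[0,L^2]$, is $2L$-Lipschitz, and is constant for $\xi\ge L$.

Let $\xi(\sigma,e)$ be the distance from $e$ to the union of the rays $\mathbf R_+\nu_j(\sigma)$. By Lemma 2.1(i), a point of the shell is within $7L$ of at most one ray. Define the potential
$$V(\sigma,e)=|e|^2-\xi(\sigma,e)^2+G(\xi(\sigma,e)).$$
For unit vectors $\nu,\nu'$ we have
$$|\operatorname{dist}(e,\mathbf R_+\nu)-\operatorname{dist}(e,\mathbf R_+\nu')|\le|e|\,|\nu-\nu'|. \tag{2.4}$$
On the shell, $V$ is therefore Lipschitz in $\sigma$ with constant $16RL\kappa\le1/4$. Consequently the equation
$$\sigma+\varepsilon k=V(\sigma,e) \tag{2.5}$$
has a unique solution $\sigma$.

For this $\sigma$, let $\nu$ be the direction of a ray nearest to $e$, and let $g=\gamma(\xi(\sigma,e))$. The *swaying rule of order $q$* on the shell is
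$$P(k,e)=g\,e+(1-g)(\nu^Te)\nu. \tag{2.6}$$
It satisfies $|P(k,e)|\le|e|$ and $|P(k,e)-e|\le L$. Along a trajectory, $\sigma_k$ denotes the solution of (2.5) for $e=e_k$, and $V_k=\sigma_k+\varepsilon k$.

**Lemma 2.2** *Let $e_k$ and $e_{k+1}$ lie in the shell, and let $\nu$, $g$ be as in (2.6) at step $k$. Put*
$$D=(\nu^Tv_k)^2+4\ell g\le5\ell.$$
*Then*
$$\sigma_{k+1}-\sigma_k\le\tfrac43D-\tfrac45\varepsilon. \tag{2.7}$$

**Proof.** We first show that $V(\sigma_k,e_{k+1})\le V_k+D$. Write $\xi=\xi(\sigma_k,e_k)$.

If $\xi>L+1$, then $p_k=e_k$, and the increment equals $|e_{k+1}|^2-|e_k|^2\le1\le D$.

Otherwise the same ray remains nearest along $[e_k,e_{k+1}]$. On this segment
$$V(\sigma_k,e)=(\nu^Te)^2+G(|w|),\qquad w=e-(\nu^Te)\nu.$$
The gradient is $2(\nu^Te)\nu+2\gamma(|w|)w$, which equals $2p_k$ at $e_k$. Along the segment, the map $w\mapsto\gamma(|w|)w$ has Lipschitz constant at most $(1+\ell)\gamma(\xi+1)\le4\ell g$. Since $p_k^Tv_k\le0$ and $|v_k|\le1$, integrating the gradient gives the claim.

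With $d=\sigma_{k+1}-\sigma_k$, equation (2.5) now yields $d+\varepsilon\le D+|d|/4$. For either sign of $d$, this implies (2.7). □

### 2.2 A Moving Barrier

In this subsection the trajectory satisfies (1.5), and the swaying rule of the same order $q$ is used on the shell. The weights used outside the shell are arbitrary. The radius $R$ exceeds a threshold depending on $r$ and $\mu$.

Put $h_k=\theta^Te_k$. By (1.5), this sequence is nonnegative and nondecreasing.

**Lemma 2.3** *If $k_0$ is the first index with $|e_{k_0}|\ge2R$, then $h_{k_0}\ge R$.*

**Proof.** In the shell, $e_k^Tv_k\le|e_k-p_k|\le L$, so $|e_k|^2$ grows by at most $3L$ per step. Hence at least $R^2/(3L)\ge\ell^2R/3$ indices $k<k_0$ have $3R/2\le|e_k|<2R$.

Suppose $h_{k_0}<R$. At each of these indices $|e_k^\perp|\ge R$, and so $\omega_\theta(p_k)\ge(R-L)/(2R)\ge1/4$. Then (1.5) gives $h_{k_0}\ge\mu4^{-q}\ell^2R/3>R$, a contradiction. □

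**Lemma 2.4** *We have $|e_k|<4R$ for all $k\le T(R):=R^2/\varepsilon$.*

**Proof.** We may suppose that the index $k_0$ of Lemma 2.3 exists and is at most $T(R)$. Take $j_*$ and $\sigma_*$ from Lemma 2.1(iii). For $e_k$ in the shell, put
$$Z_k=(\sigma_*-\sigma_k)-(V_k-h_k^2).$$
By the definition of $V$,
$$|e_k^\perp|^2-L^2\le V_k-h_k^2\le|e_k^\perp|^2. \tag{2.8}$$

We prove by induction that $e_k$ lies in the shell and $Z_k\ge0$ for $k_0\le k\le T(R)$. At $k=k_0$, both $\sigma_k$ and $V_k$ are at most $5R^2$, so the claim holds.

Assume it holds at $k$. By (2.8), $\sigma_k\le\sigma_*+L^2$, whence
$$|e_k|^2\le\sigma_k+\varepsilon k+L^2\le13R^2.$$
Also $h_{k+1}\ge R$. Thus $e_{k+1}$ lies in the shell. Lemma 2.2 and (1.5) give
$$Z_{k+1}-Z_k=-2(\sigma_{k+1}-\sigma_k)-\varepsilon+h_{k+1}^2-h_k^2\ge\tfrac35\varepsilon+2\mu R\omega^q-3D,$$
where $\omega=\omega_\theta(p_k)$. If $Z_k\ge3D$, then $Z_{k+1}\ge0$. It remains to show that
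$$0\le Z_k<3D\quad\Longrightarrow\quad 3D\le\tfrac35\varepsilon+2\mu R\omega^q. \tag{2.9}$$
Write $y=|e_k^\perp|$, $\xi=\xi(\sigma_k,e_k)$ and $g=\gamma(\xi)$.

*Case 1: $y\ge2L$.* Here $|p_k^\perp|\ge L$, so $\omega\ge W/(4R)$. Inequality (2.3), taken at $g=1$, gives $R\omega^q\ge4^{-q}\ell^2$. Since $D\le5\ell$, (2.9) follows.

*Case 2: $y<2L$.* Put $\zeta=|\nu_{j_*}(\sigma_k)-\theta|$. Lemma 2.1 gives
$$\zeta\le\eta+2\kappa|\sigma_*-\sigma_k|. \tag{2.10}$$
From (2.8) and $Z_k<15\ell$ we get $|\sigma_*-\sigma_k|\le5L^2$, and hence $\zeta\le L/R$. By (2.4), the ray with index $j_*$ passes within $6L$ of $e_k$. It is therefore the nearest ray, and
$$\nu=\nu_{j_*}(\sigma_k),\qquad \xi\le6L,\qquad |\xi-y|\le4R\zeta.$$

We now improve the bound on $\zeta$. The inequality $p_k^Tv_k\le0$ gives $\nu^Tv_k\le g\xi/(\nu^Te_k)\le g$. The inequality $\theta^Tv_k\ge0$ gives $\nu^Tv_k\ge-\zeta$. Thus
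$$D\le5\ell g+\zeta^2. \tag{2.11}$$
Next, $V_k-h_k^2=y^2-\xi^2+G(\xi)$ and $G(\xi)\le g\xi^2$. Consequently
$$|\sigma_*-\sigma_k|\le3D+32RL\zeta+36L^2g\le33RL\zeta+37L^2g.$$
Insert this in (2.10) and use $\gamma_0\le g$ to obtain
$$\zeta\le\frac{66}{\ell^2}\,\zeta+\frac{75gW}{\ell R}.$$
Together with (2.11), this yields
$$R\zeta\le150\,gW/\ell,\qquad D\le6\ell g. \tag{2.12}$$

If $\xi\le W$, then $g\le2\gamma_0$. Hence $3D\le36\ell\gamma_0\le\frac35\varepsilon$, and (2.9) holds.

If $\xi>W$, then (2.6) and (2.12) give
$$|p_k^\perp|\ge gy-4R\zeta\ge gW-8R\zeta\ge gW/2.$$
So $\omega\ge gW/(8R)$, and (2.3) yields $R\omega^q\ge8^{-q}\ell^2g$. Since $D\le6\ell g$, (2.9) holds again. □

### 2.3 Accuracy

Define the positional rule $P_*$ as follows. On the shell with $R=4^m$, use the swaying rule of order 1 if $m$ is even and of order 2 if $m$ is odd. Inside the first shell for which subsection 2.1 applies, put $P_*(k,e)=e$. This rule depends only on $r$.

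**Theorem 2.1** *Every trajectory under $P_*$ has the following properties for $k\ge2$.*

*1) For any problem (1.1), $|e_k|\le C(r)\sqrt{k\log k}$.*

*2) If (1.5) holds with $q\in\{1,2\}$, then*
$$|e_k|\le C(r,\mu)+64\,k^{\frac{qr-2}{2qr-2}}\log^5k. \tag{2.13}$$

**Proof.** By Lemma 2.2, $V_k$ grows by at most $8\ell$ per step within a shell. Crossing the shell raises $V_k$ by at least $R^2$. For a shell of order 2, (2.1) gives $\ell\le\log R$. So if $|e_k|\ge4R$ for such a shell, then $R\le k$ and $R^2\le8k\log k$. For the largest such $R$ we have $|e_k|<64R$. If there is none, then $|e_k|\le C(r)$. This proves assertion 1.

For a shell of order $q$ we have $T(R)=R^22^\ell/\ell^2\ge2^\ell$. By (2.1),
$$R^{2qr-2}=T(R)^{qr-2}\,\ell^{5qr+4q-4}.$$
Since $5qr+4q-4\le5(2qr-2)$, it follows that
$$R\le T(R)^{\frac{qr-2}{2qr-2}}\log^5T(R). \tag{2.14}$$

Among the shells of order $q$ to which Lemma 2.4 applies, take the first with $T(R)\ge k$. Then $|e_k|<4R$. Either $R$ is bounded in terms of $r$ and $\mu$, or $T(R/16)<k$. In the latter case, (2.14) for the radius $R/16$ gives (2.13). □

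Lemma 1.1 converts this into a statement about the original problem.

**Corollary 2.1** *Under $P_*$, at $t=k\delta$ with $k\ge2$, we have $J(x(t)/t)\le J^0$ and*
$$\left|F\frac{x(t)}t-b\right|\le C\log^5(t/\delta)\cdot
\begin{cases}(\delta/t)^{r/(2r-1)},&\text{if (1.1) is regular},\\[2pt]
(\delta/t)^{r/(2r-2)},&\text{if (1.1) is linearly regular}.\end{cases}$$
*The constant depends only on $r$ and on the number $\mu$ of Lemma 1.1.*

**Example 2.1** Consider a linear program with a unique, nonzero multiplier. Up to logarithms, the residual is $O(\delta/t)$ for two constraints, $O((\delta/t)^{3/4})$ for three, and $O((\delta/t)^{2/3})$ for four.

## 3 Limits of Accuracy

### 3.1 Problem

We now show that the exponent for linearly regular problems cannot be improved. It is convenient to treat rules with memory at the same time.

An *$S$-state rule* is an arbitrary function $P$ acting by
$$(p_k,s_{k+1})=P(e_k,s_k),\qquad s_k\in\{1,\dots,S\},\qquad s_0=1.$$
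Neither continuity nor measurability is required. A stationary rule has one state. Over the first $N$ steps, a positional rule is an $N$-state rule whose state counts the steps.

In this section $r\ge3$ and $\rho\le1/4$, and constants depend only on $r$. Let $B$ be the unit ball of $\mathbf R^r$, and fix a polytope $M$ with $\frac34B\subset M\subset B$. The *test problems* are
$$\text{minimize }-\theta^Tx,\qquad x\in M,\qquad x=0\qquad(|\theta|=1). \tag{3.1}$$
They are linear programs, and all of them satisfy (1.5) with $q=1$ and $\mu=\rho$. Here $e_k=x(k\delta)/\delta$, so a rule sees the entire state of the system.

Let $E_N(P)$ be the supremum of $\max_{k\le N}|e_k|$ over all test problems and all their trajectories under $P$.

**Remark 3.1** The assumption $\rho>0$ in Section 2 is necessary. If $\rho=0$, choose $v$ orthogonal to $p_k$ and $\theta$, with $|v|=3/4$ and $e_k^Tv\ge0$. Then $v$ solves (1.3) for $Q_k=[0,v]$. This forces $|e_k|\ge\frac34\sqrt k$ for any choice of weights, as in Spencer's balancing game [15].

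### 3.2 Disks of Reachable States

By a *disk* we mean a closed ball of radius $1/4$ in a hyperplane of $\mathbf R^r$.

**Lemma 3.1** *Let $\omega=\omega_\theta(p)<1$. There is a disk $\Delta_\theta(p)$ in the hyperplane $p^Tv=0$ such that every $v\in\Delta_\theta(p)$ is a possible control for (3.1) with weights $p$, and*
$$\omega/4\le\theta^Tv\le\omega. \tag{3.2}$$

**Proof.** The projection of $\theta$ onto this hyperplane is $\omega z$ for some unit vector $z$ in it. Take the disk centered at $z/2$. It lies in $\frac34B$ and satisfies (3.2).

For $v$ in the disk, put $Q=\operatorname{conv}(\frac14B\cup\{v\})$. This set satisfies (1.4). Since $p^Tv=0$, its intersection with $\{u:p^Tu\le0\}$ is the convex hull of $v$ and a half-ball. On that half-ball $\theta^Tu\le\omega/4$. Hence $v$ solves (1.3). □

The next lemma says that disjoint disks with different normals cannot be packed closely. Let $\theta_0$ be the last coordinate vector.

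**Lemma 3.2** *Let $R\ge1$ and $0<\epsilon\le1$. Consider the disks with center in $(R+1)B$ and unit normal within $1/4$ of $\theta_0$. Each can be given a marked point on it and one of at most $CR^r/\epsilon$ labels, so that for two disks with the same label:*

*(i) their marked points are within $\epsilon$ of each other;*

*(ii) if they are disjoint, their normals are within $\epsilon$ of each other.*

**Proof.** Call the last coordinate the height. Assign to a disk a point $o$, within $1/20$ of its center, from a fixed sufficiently fine cubic lattice.

The last coordinate of the normal is at least $31/32$. The disk therefore contains the graph of an affine function over the horizontal ball of radius $1/8$ about the horizontal projection of $o$. Mark the point of the disk on the vertical line through $o$, and let $H$ be its height. Use the label $(o,\lfloor8H/\epsilon\rfloor)$. The number of labels is as stated, and (i) is immediate.

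Suppose two disks with the same label are disjoint. The difference of their affine functions then has no zero on a ball of radius $1/8$, and its modulus at the center is below $\epsilon/8$. So their gradients differ by at most $\epsilon$. The unit normal of a graph is a 1-Lipschitz function of its gradient, which proves (ii). □

### 3.3 Lower Bounds

**Theorem 3.1** *Let $r\ge3$ and $0<\rho\le1/4$. For every $S$-state rule $P$ and every $N\ge1$,*
$$E_N(P)\ge c(r)\sqrt N\,S^{-1/(2r-2)}. \tag{3.3}$$

**Proof.** Choosing $\theta$ with $\omega_\theta(p_0)=1$ and $Q_0=M$ shows that $E_N(P)\ge3/4$. It therefore suffices to prove that
$$R\ge\max\{1,E_N(P)\}\quad\Longrightarrow\quad N\le CR^2S^{1/(r-1)}. \tag{3.4}$$
Put
$$\epsilon_0=\frac1{16RS^{1/(r-1)}},$$
and let $\Theta$ be the cap of unit vectors within $1/8$ of $\theta_0$.

*Step 1: a trajectory for each $\theta\in\Theta$.* Write $\omega_k=\omega_\theta(p_k)$. If $\omega_k>\epsilon_0$, take $Q_k=M$ and any minimizer.

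If $\omega_k\le\epsilon_0$, every point of the disk $\mathcal D_k=e_k+\Delta_\theta(p_k)$ is reachable. The state $s_{k+1}$ is already determined, so $\omega_{k+1}$ is a function of the point chosen. Choose $e_{k+1}\in\mathcal D_k$ where this function is at least half its supremum on $\mathcal D_k$.

In both cases $h_k=\theta^Te_k$ grows by at least $\omega_k/4$. For $0\le k\le N-2$, put $m_k=\max\{\omega_k,\omega_{k+1}\}$. Since $h_N\le R$,
$$\sum_km_k\le8R. \tag{3.5}$$

*Step 2: separated problems occupy different labels.* Let $0<\epsilon\le\epsilon_0$. We use the elementary bound
$$\big|\,p/|p|-\theta\,\big|\le2\omega_\theta(p)\qquad(\omega_\theta(p)<1).$$
Suppose $m_k\le\epsilon$. Then the normal of $\mathcal D_k$ is within $2\epsilon$ of $\theta$. Moreover, at every point of $\mathcal D_k$, the rule in state $s_{k+1}$ returns a direction within $4\epsilon$ of $\theta$.

Call the pair consisting of $s_{k+1}$ and the label of $\mathcal D_k$ from Lemma 3.2 the *address* of this step. There are at most $CSR^r/\epsilon$ addresses.

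Let $|\theta-\theta'|\ge10\epsilon$. Steps for $\theta$ and $\theta'$ cannot have the same address. Indeed, if their disks met, the rule would return at a common point a direction within $4\epsilon$ of both vectors. So the disks are disjoint. Their normals differ by at least $6\epsilon$, contrary to Lemma 3.2(ii).

*Step 3: one problem seldom repeats an address.* Let
$$K(\theta,\epsilon)=\{k\le N-2:\epsilon/2<m_k\le\epsilon\}.$$
If $k,l\in K(\theta,\epsilon)$ have the same address, then (3.2) and Lemma 3.2(i) give $|h_k-h_l|\le2\epsilon$. On the other hand, $h_{k+2}-h_k>\epsilon/8$ for every $k\in K(\theta,\epsilon)$. Hence at most 32 of these indices share an address.

Together with Step 2, this gives
$$\sum_{\theta\in\Theta'}|K(\theta,\epsilon)|\le CSR^r/\epsilon \tag{3.6}$$
for every $10\epsilon$-separated set $\Theta'\subset\Theta$.

*Step 4: choice of the problem.* Put $\epsilon_i=2^{-i}\epsilon_0$ for $i\ge0$. For a constant $\Lambda$ to be chosen, let
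$$\Theta_i=\{\theta\in\Theta:|K(\theta,\epsilon_i)|>\Lambda2^{-i/2}R/\epsilon_0\}.$$
Apply (3.6) to a maximal $10\epsilon_i$-separated subset of $\Theta_i$. The caps of radius $10\epsilon_i$ around its points cover $\Theta_i$. The outer surface measure of $\Theta_i$ is therefore at most
$$C\epsilon_i^{r-1}\,\frac{SR^r/\epsilon_i}{\Lambda2^{-i/2}R/\epsilon_0}
=\frac C\Lambda\,S(R\epsilon_0)^{r-1}2^{-i(r-5/2)}
\le\frac C\Lambda\,2^{-i/2}.$$
The last inequality uses $r\ge3$.

Consider also the set of $\theta$ for which some $m_k$ is zero. By Step 2, its $10\epsilon$-separated subsets have at most $CSR^r/\epsilon$ points. Its outer measure is thus at most $CSR^r\epsilon^{r-2}$ for every $\epsilon\le\epsilon_0$, and so is zero.

For $\Lambda=\Lambda(r)$ large enough, some $\theta\in\Theta$ lies in none of these sets. On its trajectory, at most $4\Lambda R/\epsilon_0$ indices have $m_k\le\epsilon_0$. By (3.5), at most $8R/\epsilon_0$ have $m_k>\epsilon_0$. Thus $N-1\le(4\Lambda+8)R/\epsilon_0$, which proves (3.4). □

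Take $S=1$ and $S=N$, and compare with the rule of [3] and with Theorem 2.1.

**Corollary 3.1** *Let $r\ge3$, $0<\rho\le1/4$ and $N\ge2$. Then*
$$c(r)\sqrt N\le\inf_{P\text{ stationary}}E_N(P)\le\sqrt N,$$
$$c(r)\,N^{\frac{r-2}{2r-2}}\le\inf_{P\text{ positional}}E_N(P)\le E_N(P_*)\le C(r,\rho)\,N^{\frac{r-2}{2r-2}}\log^5N.$$

**Remark 3.2** The lower bounds use the freedom in $Q_k$. We do not claim them for exact minimization with $Q_k=M$ throughout.

That freedom can, however, be replaced by a small tolerance in (1.3). It is used only when $\omega_k\le\epsilon_0$, and the chosen control then costs at most $\epsilon_0$ more than the minimum in (1.3) with $Q_k=M$. So the conclusion of (3.4) also holds if $Q_k=M$ and the discrepancy stays below $R\ge1$ for all $\epsilon_0$-optimal controls. When $R$ has the order in (3.3), this tolerance has the order of $R/N$, the final residual itself.

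## 4 Shifting with Memory

It remains to show that (3.3) is sharp for every number of states. In this section $r\ge2$, trajectories satisfy (1.5) with $q=1$, and constants depend on $r$ and $\mu$. As before, $h_k=\theta^Te_k$.

**Lemma 4.1** *Under the rule $p_k=e_k$, we have $|e_k^\perp|\le4/\mu^2$ for all $k$.*

**Proof.** Put $y_k=|e_k^\perp|$. It grows by at most 1 per step, and $h_k$ grows by at least $\mu/2$ whenever $y_k\ge h_k$. By induction, $y_k\le2h_k/\mu+1$.

If $y_k\ge3/\mu^2$, this gives $h_k/|e_k|\ge\mu/5$. Since $|e_k|^2$ grows by at most 1, we then have
$$y_{k+1}^2\le y_k^2+1-2\mu h_ky_k/|e_k|\le y_k^2.$$
The assertion follows. □

**Theorem 4.1** *For all $N,S\ge1$ and $\mu\in\,]0,1]$ there is an $S$-state rule under which every trajectory satisfying (1.5) with $q=1$ obeys*
$$\max_{k\le N}|e_k|\le C(r,\mu)\big(1+\sqrt N\,S^{-1/(2r-2)}\big).$$

**Proof.** Let $R$ be a sufficiently large constant multiple of $1+\sqrt N\,S^{-1/(2r-2)}$. If $R^2>N$, use $p_k=e_k$ throughout. Otherwise we build a rule with $O((N/R^2)^{r-1})$ states and discrepancy $O(R)$. By the choice of $R$, it has at most $S$ states.

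*The rule.* Use $p_k=e_k$ until $|e_k|\ge R$. Then choose the point $\nu$ nearest to $e_k/|e_k|$ in a fixed maximal $1/R$-separated subset of the unit sphere. Let $\Pi$ be the orthogonal projection along $\nu$.

From then on, work in stages $j=0,1,\dots$, with
$$p=c_j+\alpha_j\Pi e,\qquad \alpha_j=2^{-j}/R,\qquad c_0=\nu.$$
A stage lasts $9K^2$ steps, where $K=K(r,\mu)$ is a large integer. At its end, evaluate this formula at the current $e$. Round the result to a cubic grid of mesh $\alpha_{j+1}$ in the hyperplane $\nu^Tp=1$, and call it $c_{j+1}$. The first stage with $\alpha_j\le R/N$ continues indefinitely.

*The discrepancy.* Put $\bar\theta=\theta/(\nu^T\theta)$. We claim that at the start of stage $j$,
$$|c_j-\bar\theta|\le K\alpha_j,\qquad|\Pi e|\le2K. \tag{4.1}$$
For $j=0$ this follows from Lemma 4.1.

During the stage, the vector $z=(p-\bar\theta)/\alpha_j$ starts with $|z|\le3K$ and changes by $\Pi v$ per step. While $|z|\le3K$, both $p$ and $\bar\theta$ lie near $\nu$ in the hyperplane $\nu^Tp=1$, so $\omega_\theta(p)\ge|p-\bar\theta|/2$. Now $p^Tv\le0$ and (1.5) give $z^Tv\le-\mu|z|/2$. Therefore
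$$|z+\Pi v|^2\le|z|^2-\mu|z|+1.$$
Take $K\ge6/\mu+r$. Then $|z|\le3K$ and $|\Pi e|\le4K$ throughout the stage, and $|z|\le3/\mu$ at its end. This yields (4.1) for the next stage.

In stage $j$, each step raises $h_k$ by at most $|p-\bar\theta|\le3K\alpha_j$. The total increase up to step $N$ is $O(R)$. Together with $|\Pi e|\le4K$, this gives $|e_k|=O(R)$.

*The states.* Since $h_k$ is nondecreasing and $|\Pi e|\le4K$, the direction of $e_k$ stays within $O(1/R)$ of $\nu$. Color the separated set with a bounded number of colors so that points within twice this distance receive different colors. Then $\nu$ can be recovered from $e_k$ and its color.

It suffices to store the color, the stage, a bounded step counter, and the grid coordinates of $c_j-\nu$. By (4.1), stage $j$ has $O(2^{j(r-1)})$ possible values of these coordinates. The last stage has $2^j\le2N/R^2$. Summing over the stages gives $O((N/R^2)^{r-1})$ states. □

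**Corollary 4.1** *For $r\ge3$ and $0<\rho\le1/4$, the infimum of $E_N(P)$ over $S$-state rules has the exact order*
$$1+\sqrt N\,S^{-1/(2r-2)},$$
*with constants depending only on $r$ and $\rho$.*

**Remark 4.1** At $S=N$ this order is $N^{(r-2)/(2r-2)}$. By Theorem 2.1, a clock that the rule can only read is therefore as useful, up to logarithmic factors, as a writable memory with the same number of states.
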